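# Gradient Perturbation Is Suboptimal for Differentially Private Linear Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private stochastic gradient descent (DP-SGD) is the default way to train a private model, linear models included. We prove that on linear models it can need polynomially more data than privacy requires. At a constant privacy level, every algorithm that sees its data through Gaussian-noised sums needs $d^{3/2-o(1)}$ samples to fit a $d$-dimensional linear regression, logistic regression or halfspace to constant accuracy. This holds for any number of iterations and any clipping or preconditioning rule, on subgaussian covariates with condition number at most $d^2$. The exponent is tight, while other private algorithms need only $O(d\log d)$ samples. The proof rests on a nearly tight lower bound on the communication needed to solve a linear system.

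## 1 Introduction

Most private learning algorithms in use touch their data in one way. They compute a bounded vector from each record, add these vectors up, and add Gaussian noise. DP-SGD (Bassily et al., 2014; Abadi et al., 2016) works like this. So do DP-Adam, DP-FTRL (Kairouz et al., 2021), Newton's method with noisy Hessians, and sufficient statistics perturbation.

Is anything lost by fitting a linear model this way? Redberg, Koskela and Wang (2023) asked how well DP-SGD does on linear and logistic regression. They found that objective perturbation often beats it once hyperparameter tuning is charged to the privacy budget. A gap of that kind could be closed by a better accountant or optimizer. Worst-case theory does not decide the matter either, since DP-SGD attains the minimax rate for Lipschitz losses on a ball.

A larger gap appears when the features are ill-conditioned. Known analyses of noisy gradient methods pay a polynomial in the condition number. Private preconditioning removes that factor, but takes about $d^{3/2}$ samples. Algorithms that manage with $\tilde O(d)$ samples use quite different mechanisms. This leaves open whether some cleverer sequence of noisy gradients could match them.

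We show that none can.

### 1.1 Our Contributions

- **We prove that gradient perturbation needs $d^{3/2-o(1)}$ samples for linear learning** (Theorem 3.1). The bound covers arbitrary adaptive queries, unlimited reuse of the data, correlated noise and Poisson subsampling. It makes no computational assumption. The exponent $3/2$ is attained within this class, whereas the exponential mechanism needs $O(d\log d)$ samples. To our knowledge, no polynomial separation of this kind was known for linear regression.

- **We determine the sample complexity of the same problems under local privacy** (Theorem 3.3). It is $\tilde\Theta(d^3/\epsilon^2)$, even with full interaction.

- **We determine the two-party communication complexity of approximately solving a linear system, up to logarithmic factors** (Theorem 4.1). If the normal equations have condition number $\kappa\le d^2$, it is $\tilde\Theta(d\sqrt\kappa)$ bits, for any number of rounds. At $\kappa=d^2$ it is therefore nearly optimal to send the whole matrix.

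### 1.2 A Short History of Private Regression and Distributed Solvers

Cai et al. (2021) showed that noisy gradient descent is nearly optimal for well-conditioned regression. Varshney et al. (2022) and Liu et al. (2023) improved its dependence on the condition number, reaching $\tilde O(d\sqrt\kappa)$ samples at constant accuracy and privacy. Liu et al. (2022) removed $\kappa$ with an exponential-time algorithm. Brown et al. (2024) did so in polynomial time, and pointed out that earlier efficient methods need either $d^{3/2}$ samples or a polynomial in $\kappa$. There is a similar gap for halfspaces, where private perceptron methods (Kaplan et al., 2025; Ene et al., 2025) remain at least quadratic in $d$.

Known lower bounds do not explain this pattern. Private covariance estimation needs $d^{3/2}$ samples (Kamath et al., 2022), but a regression algorithm need not estimate the covariance. Menart and Nikolov (2025) bound the number of gradient evaluations made through a private oracle, which concerns running time.

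Our route is through communication, which McGregor et al. (2010) and Duchi and Rogers (2019) used to study distributed privacy. Tsitsiklis and Luo (1987) asked how many bits two parties need to minimize a sum of convex functions, and left a gap between $d$ and $d^2$. Quadratic lower bounds are known over finite fields and for exact or very precise solutions (Sun and Wang, 2012; Vempala et al., 2020; Ghadiri et al., 2024). For approximate solutions there are bounds for one-pass algorithms (Dagan et al., 2019), span-based methods (Arjevani and Shamir, 2015) and matrix-vector queries (Braverman et al., 2020). We need a bound for unrestricted protocols at polynomial condition number.

Two of our ideas have precedents. Negrea et al. (2019) bound the information in a noisy gradient trajectory by predicting it from a subsample. Testing a protocol against a high-degree function is a standard method, and the closest uses we know are the Fourier witness of Sun and Wang (2012) and the analysis of Haar-random inputs by Klartag and Regev (2011).

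## 2 Preliminaries

### 2.1 Differential Privacy

An algorithm is $\epsilon$-DP if changing one record changes the probability of any output event by a factor of at most $e^\epsilon$. We study two restricted ways of accessing the records $z_1,\dots,z_n$.

**Definition 2.1 (Noisy-sum algorithm).** The algorithm runs for a bounded but arbitrary number of rounds. In round $t$ it uses its own randomness and the earlier answers to choose a vector-valued query $q_t(i,z)$, of any finite dimension, and a rate $\gamma_t\in(0,1]$. A hidden batch $S_t$ contains each index independently with probability $\gamma_t$. The algorithm receives
$$Y_t=\sum_{i\in S_t}q_t(i,z_i)+\mathcal N(0,I).$$
Let $r_t=\sup_{i,z}\|q_t(i,z)\|$. The algorithm has *budget* $\mu$ if, on every run,
$$\sup_{i,z}\sum_{t:\gamma_t=1}\|q_t(i,z)\|^2\le\mu^2
\qquad\text{and}\qquad
\sum_{t:\gamma_t<1}\gamma_t^2r_t^2\le\mu^2 .$$
We write $\bar r\ge1$ for an upper bound on $r_t$ over the rounds with $\gamma_t<1$.

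In DP-SGD, $q_t$ is a clipped and rescaled gradient, and $1/r_t$ is the noise multiplier. Because queries may depend on $i$, rounds with $\gamma_t=1$ also cover fixed batch schedules, tree aggregation and matrix factorization mechanisms.

Rényi accounting charges at least this budget. The first sum is the squared sensitivity of the full-batch rounds. For a subsampled round, accountants use the order-$\alpha$ divergence between $(1-\gamma)\mathcal N(0,1)+\gamma\mathcal N(r,1)$ and $\mathcal N(0,1)$. Hölder's inequality against the functions $e^{\lambda x}$ shows that this is at least $\alpha\gamma^2r^2/2$. A constant privacy level therefore means $\mu=O(1)$.

**Definition 2.2 (Local privacy).** In each of a bounded number of rounds, an analyst picks a user, who sends a message. Its density depends on that user's record and on the transcript so far. For a transcript $\tau$, let $L_i(z;\tau)$ be the product of the densities of user $i$'s messages when $z_i=z$. The protocol is *$\epsilon$-locally private* if $L_i(z;\tau)\le e^\epsilon L_i(z';\tau)$ for all $i,z,z',\tau$.

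### 2.2 Generalized Linear Problems

Fix a *link*: a family of label distributions $(K_u)_{u\in\mathbb R}$ with $\mathrm{TV}(K_u,K_{u'})\le|u-u'|$. Our three examples are the following.

- *Linear regression:* $y\sim\mathcal N(u,1)$.
- *Logistic regression:* $y\sim\mathrm{Bernoulli}(1/(1+e^{-u}))$.
- *Halfspaces:* $y=(x_0,\mathrm{sign}(u+x_0))$ with $x_0\sim\mathcal N(0,1)$. Reading $x_0$ as an extra feature gives a noiseless halfspace in dimension $d+1$.

The class $\mathcal P(d,\kappa)$ consists of the laws of $z=(x,y)$ with
$$x\sim\tfrac12\mathcal N(0,\Sigma_1)+\tfrac12\mathcal N(0,\Sigma_2),\qquad y\sim K_{\langle x,\theta\rangle}.$$
We require that $\Sigma=(\Sigma_1+\Sigma_2)/2$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$, and that $\|\theta\|_\Sigma:=(\theta^T\Sigma\theta)^{1/2}\le2$. Since $\Sigma_a\preceq2\Sigma$, the whitened covariates are subgaussian with an absolute constant.

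An algorithm *learns* $\mathcal P(d,\kappa)$ if, given $n$ independent records from any member, it returns $\hat\theta$ with $\|\hat\theta-\theta\|_\Sigma\le1/4$ with probability at least $2/3$. Throughout, $d$ is a multiple of four, and $c,C$ denote positive absolute constants.

### 2.3 Two-Party Protocols

Our reduction exchanges many real-valued messages, each carrying little information. We measure it as follows.

**Definition 2.3 (Cost).** A protocol with inputs $X_1,X_2$ has *cost* at most $I$ if its transcript, including public coins, has law
$$f_1(X_1,\tau)\,f_2(X_2,\tau)\,Q(d\tau),\qquad 0\le f_1,f_2\le e^I,$$
for a probability measure $Q$ that does not depend on the inputs. The output is a function of $\tau$.

A randomized protocol that exchanges $I$ bits has cost at most $I\log2$: let $Q$ draw the message bits uniformly. Costs add under sequential composition.

## 3 Sample Complexity Bounds

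### 3.1 Gradient Perturbation Bound

Set $\Lambda=1$ for algorithms that never subsample, and otherwise set
$$\Lambda=4\exp\big(128\bar r^2+8\bar r\sqrt{\log d}\big).$$
If the noise multipliers are bounded below by a constant, then $\Lambda=d^{o(1)}$.

**Theorem 3.1 (Lower bound for noisy sums).** Fix any link. Let $d$ be sufficiently large, $d\le\kappa\le d^2$ and $d\le n\le d^{10}$. If a noisy-sum algorithm with budget $\mu$ learns $\mathcal P(d,\kappa)$ from $n$ records, then
$$n\ \ge\ \frac c\mu\sqrt{\frac{d\kappa}{\Lambda\log^3d}} .$$
In particular, for $\kappa=d^2$ and $\bar r=O(1)$, we have $n\ge d^{3/2-o(1)}/\mu$.

The assumption $n\ge d$ is harmless, because an algorithm can ignore records. The assumption $n\le d^{10}$ matters only when $\mu<d^{-8}$.

**Corollary 3.2.** For an absolute constant $\alpha_0>0$, the same bound holds for noisy-sum algorithms that, with probability $2/3$, return

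1. a linear predictor with excess squared loss at most $1/16$,
2. a linear predictor with excess logistic loss at most $\alpha_0$, or
3. a homogeneous halfspace with classification error at most $\alpha_0$,

under the respective links of Section 2.2.

*Remark.* Running $N$ hyperparameter settings and choosing among them by further noisy sums is a noisy-sum algorithm with budget $O(\mu\sqrt N)$. The exponent $3/2$ therefore survives even if $d^{o(1)}$ tuning runs are left out of the accounting.

### 3.2 Local Privacy Bound

**Theorem 3.3 (Lower bound for local privacy).** Let the link, $d,\kappa,n$ be as in Theorem 3.1, and let $\epsilon\le1$. If an $\epsilon$-locally private protocol learns $\mathcal P(d,\kappa)$ from $n$ users, then
$$n\ge \frac{c\,d\kappa}{\epsilon^2\log^3d}.$$

### 3.3 Distance to Optimality

Standard tools give the following upper bounds, proved in Appendix E.

**Proposition 3.4.** Let $\epsilon,\mu\le1$. For each of the three links, $\mathcal P(d,d^2)$ is learned

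1. by an $\epsilon$-DP algorithm from $O(d\log d/\epsilon)$ records,
2. by a full-batch noisy-sum algorithm with budget $\mu$ from $\tilde O(d^{3/2}/\mu)$ records, and
3. by an $\epsilon$-locally private protocol from $\tilde O(d^3/\epsilon^2)$ users.

So both lower bounds have the right exponent at $\kappa=d^2$, and gradient perturbation loses a factor $d^{1/2-o(1)}$ against unrestricted private learning. The algorithm in part 1 takes exponential time. For linear regression, the polynomial-time estimator of Brown et al. (2024) also has nearly linear sample complexity.

## 4 Communication Tools

Two parties each hold half of the rows of a system $M\theta=v$, where $M\in\mathbb R^{d\times d}$. We write $(M_a,v_a)$ for the rows of party $a$. A *$\kappa$-solver* is a protocol with the following guarantee. Whenever $\kappa^{-1}I\preceq M^TM\preceq I/2$ and $\|v\|\le1$, it outputs $\hat\theta$ with $\|M\hat\theta-v\|\le1/4$ with probability at least $1/2$.

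**Theorem 4.1 (Communication bound for linear systems).** For $C\le\kappa\le d^2$, every $\kappa$-solver has cost at least $c\,d\sqrt\kappa/\log\kappa$.

Accelerated gradient descent, with $O(\log d)$ bits per coordinate, matches this up to logarithmic factors.

The proof gives the parties Haar-random unitary matrices $A$ and $B$ and asks them for $w=(I+\rho BA)^{-1}b$. We exhibit a vector, linear in the $j\times j$ minors of $BA$, that is correlated with $w$ for $j\asymp\sqrt\kappa$. We then show that it is almost uncorrelated with the output of any cheap protocol. The second step uses the next lemma, in which $\wedge^jA$ is the matrix of all $j\times j$ minors of $A$.

**Lemma 4.2 (Moments of minors).** Let $A$ be a Haar-random $k\times k$ unitary matrix, $1\le j\le k$ and $p\ge\max(j,2)$. For every matrix $W$,
$$\big(\mathbb E|\mathrm{tr}(W\wedge^jA)|^p\big)^{1/p}\le(C_0\,p/k)^{j/2}\,\|W\|_F,\qquad C_0=32e^3 .$$

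Hypercontractivity for general polynomials of degree $j$ would put $pj$ in place of $p$. Saving this factor $j$ is what yields $d\sqrt\kappa$ rather than $d$.

### 4.1 From Learners to Solvers

Each party can turn its own equations into labeled records, so together they can run a noisy-sum learner. To make this cheap, each first publishes a *pilot sample* of $T$ records, which is kept from the learner. The pilot sample predicts every later sum, and the parties pay only for the error of that prediction.

**Proposition 4.3.** Let $\kappa\le d^2$ and $1\le T\le d\le n$. A noisy-sum algorithm with budget $\mu$ that learns $\mathcal P(d,\kappa)$ from $n$ records yields a $\kappa$-solver of cost at most
$$C\big(Td\log n+\Lambda n^2\mu^2/T\big).$$
An $\epsilon$-locally private learner with $\epsilon\le1$ yields one of cost at most $C(Td\log n+n\epsilon^2/T)$.

*Proof of Theorems 3.1 and 3.3.* Take $T=\lfloor c'\sqrt\kappa/\log^2d\rfloor$. For small $c'$ and large $d$ we have $1\le T\le d$, and $CTd\log n$ is at most half of the bound in Theorem 4.1. The other term must then be $\Omega(d\sqrt\kappa/\log d)$. Multiplying by $T$ gives
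$$\Lambda n^2\mu^2=\Omega(d\kappa/\log^3d)\qquad\text{and}\qquad n\epsilon^2=\Omega(d\kappa/\log^3d),$$
respectively. ∎

## 5 Conclusion

On ill-conditioned linear problems, no choice of optimizer, clipping rule or noise correlation brings noisy-sum methods below about $d^{3/2}$ samples. Reaching the nearly linear rate requires a mechanism outside Definition 2.1.

The result has three limits. It concerns learners that output a linear model. Its hard covariates are a mixture of two Gaussians, and we do not know the answer for a single Gaussian or the exact rate for $\kappa\ll d^2$. Finally, it does not cover amplification by shuffling, or objective perturbation, which evaluates many exact gradients under one noise vector. Whether a form of objective perturbation attains the nearly linear rate is a natural next question.

# Appendix

## A Notation

Logarithms are natural, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. A standard complex Gaussian matrix has independent circular Gaussian entries with $\mathbb E|G_{ab}|^2=1$. We write $e_l(U)$ for the $l$-th elementary symmetric polynomial in the eigenvalues of $U$.

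We identify $\wedge^jA$ with the action of $A$ on $\wedge^j\mathbb C^k$. Thus $\wedge^j(BA)=\wedge^jB\,\wedge^jA$ and $\mathrm{tr}\wedge^jA=e_j(A)$.

## B Moments of Minors

*Proof of Lemma 4.2.* Assume $\|W\|_F=1$, and put $F(G)=\mathrm{tr}(W\wedge^jG)$. We first bound $F$ on Gaussian matrices. Let $G,H$ be independent standard complex Gaussian $k\times k$ matrices.

Distinct minors of $H$, of any orders, have no monomial in common, so they are orthogonal. A minor of order $l$ has second moment $l!$. Laplace expansion gives matrices $D_l(G)$ such that, for every matrix $E$,
$$F(G+E)=\sum_{l=0}^j\mathrm{tr}\big(D_l(G)\wedge^lE\big).$$
It follows that
$$V(G):=\mathbb E_H|F(G+H)|^2=\sum_{l=0}^j l!\,\|D_l(G)\|_F^2 .$$
Also $\mathbb EV(G)=2^jj!$, because $G+H$ has the law of $\sqrt2G$.

For any $E$ we have $\|\wedge^lE\|_F^2=e_l(E^*E)\le\|E\|_F^{2l}/l!$. Therefore
$$|F(G+E)|\le\sqrt{V(G)}\sum_{l=0}^j\frac{\|E\|_F^l}{l!}\le\sqrt{V(G)}\;e^j\Big(1+\frac{\|E\|_F}j\Big)^j. \tag{B.1}$$

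The closed set $\mathcal E=\{V\le2^{j+1}j!\}$ has Gaussian measure at least $1/2$. Let $\Delta$ be the Frobenius distance from $G$ to $\mathcal E$. Gaussian isoperimetry gives $\Pr[\Delta>u]\le e^{-u^2}$, so $\|\Delta\|_{pj}\le\sqrt{pj}$. Applying (B.1) at the nearest point of $\mathcal E$, and using $p\ge j$,
$$\|F(G)\|_p\le\sqrt{2^{j+1}j!}\;e^j\big(1+\sqrt{p/j}\big)^j\le(16e^2p)^{j/2}. \tag{B.2}$$

Now take the polar decomposition $G=AP$. The factor $A$ is Haar-distributed and independent of $P$. The law of $P$ is invariant under unitary conjugation, and $\wedge^j\mathbb C^k$ is irreducible. Schur's lemma gives $\mathbb E\wedge^jP=\beta I$ for a scalar $\beta$. By the AM–GM and Jensen inequalities,
$$\beta=\mathbb E\,e_j(P)\Big/\binom kj\ge\mathbb E|\det G|^{j/k}\ge\exp\Big(\frac j{2k}\,\mathbb E\log|\det G|^2\Big).$$

By Gram–Schmidt, $|\det G|^2$ is a product of variables $\Gamma_i\sim\mathrm{Gamma}(i,1)$ for $i=1,\dots,k$. Concavity gives $\mathbb E\log\Gamma_i\ge\log i+\mathbb E\log\Gamma_1\ge\log(i/2)$. Hence $\beta\ge(k/2e)^{j/2}$.

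Finally, $\mathbb E[F(G)\mid A]=\beta F(A)$, so $\|F(A)\|_p\le\|F(G)\|_p/\beta$. Combining this with (B.2) proves the lemma. ∎

## C Communication Analysis of Linear Systems

We prove Theorem 4.1. Set
$$k=\frac d4,\qquad p=\frac k{C_0e^4},\qquad j=\Big\lfloor\frac{\sqrt\kappa}{4C_0e^4}\Big\rfloor,\qquad\rho=1-\frac1j .$$
For $C\le\kappa\le d^2$ we have $2\le j\le p\le k/2$ and $81j^2\le\kappa$.

The parties receive independent Haar-random $k\times k$ unitaries $A$ and $B$. Fix a unit vector $b$, and let
$$U=BA,\qquad w=(I+\rho U)^{-1}b .$$
Then $U$ is Haar-distributed and $\|w\|\le j$. Our test vector is $H_j(U)b$, where
$$H_j(U)=\sum_{l=0}^j(-1)^{j-l}e_l(U)\,U^{j-l}$$
is the coefficient of $z^j$ in $\det(I+zU)(I+zU)^{-1}$.

### C.1 Correlation with the Solution

**Lemma C.1.** We have $\mathbb E[w^*H_j(U)b]=\rho^j(1-j/k)\ge1/8$ and $\mathbb E\|H_j(U)b\|^2\le(j+1)^2$.

*Proof.* For $1\le l\le k$,
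$$\mathbb E|e_l(U)|^2=1,\qquad\mathbb E\big[e_l(U)\,\overline{\mathrm{tr}\,U^l}\big]=(-1)^{l-1}.$$
These follow from the orthonormality of the Schur characters $s_\lambda$ of the unitary group, together with $e_l=s_{(1^l)}$ and $\mathrm{tr}\,U^l=\sum_{a=0}^{l-1}(-1)^as_{(l-a,1^a)}(U)$ (see Diaconis and Shahshahani, 1994). The second claim of the lemma now follows from $\|H_j(U)\|\le\sum_{l\le j}|e_l(U)|$.

For the first claim, expand $w^*=\sum_{s\ge0}(-\rho)^sb^*U^{-s}$. The polynomial $H_j$ is homogeneous of degree $j$, and $e^{i\phi}U$ has the law of $U$. So only the term $s=j$ has nonzero mean. By conjugation invariance we may replace $b^*U^{-l}b$ by $\overline{\mathrm{tr}\,U^l}/k$ inside the expectation. This gives
$$\mathbb E[w^*H_j(U)b]=\frac{\rho^j}k\sum_{l=0}^j(-1)^l\,\mathbb E\big[e_l(U)\,\overline{\mathrm{tr}\,U^l}\big]=\frac{\rho^j}k(k-j).$$
Finally, $\rho^j\ge1/4$ and $j\le k/2$. ∎

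### C.2 Correlation with the Output of a Protocol

**Lemma C.2.** If a protocol of cost $I$ on inputs $A,B$ outputs $\hat w$ with $\|\hat w\|\le j$, then
$$\big|\mathbb E[\hat w^*H_j(U)b]\big|\le j\,e^{2I/p-4j}.$$

*Proof.* Let $E_u:\wedge^j\mathbb C^k\to\wedge^{j+1}\mathbb C^k$ be exterior multiplication by $u$. Its norm is at most $\|u\|$. We claim that
$$u^*H_j(U)b=\mathrm{tr}\big(E_u^*E_b\wedge^jU\big). \tag{C.1}$$
Both sides are sesquilinear in $(u,b)$, so it suffices to check them on an orthonormal eigenbasis of $U$. Both vanish on two different basis vectors. On the same basis vector, both equal the $j$-th elementary symmetric polynomial in the other $k-1$ eigenvalues. This proves (C.1).

Take $f_1,f_2,Q$ from Definition 2.3, and define
$$R_1(\tau)=\mathbb E_A[f_1(A,\tau)\wedge^jA],\qquad\bar f_1(\tau)=\mathbb E_Af_1(A,\tau).$$
Define $R_2$ and $\bar f_2$ from $B$ in the same way. Let $p'=p/(p-1)$. By duality of the Frobenius norm, Hölder's inequality and Lemma 4.2,
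$$\|R_a(\tau)\|_F\le\|f_a(\cdot,\tau)\|_{p'}\,(C_0p/k)^{j/2}\le e^{I/p}\,\bar f_a(\tau)^{1/p'}e^{-2j}.$$
The inputs are independent, so (C.1) gives
$$\big|\mathbb E[\hat w^*H_j(U)b]\big|
=\Big|\int\mathrm{tr}\big(E_{\hat w(\tau)}^*E_bR_2(\tau)R_1(\tau)\big)\,dQ\Big|
\le j\,e^{2I/p-4j}\int(\bar f_1\bar f_2)^{1/p'}dQ .$$
Since $\int\bar f_1\bar f_2\,dQ=1$, Jensen's inequality bounds the last integral by $1$. ∎

**Corollary C.3.** A protocol with $\mathbb E\|\hat w-w\|^2\le(32j)^{-2}$ has cost at least $jp$.

*Proof.* Projecting $\hat w$ onto the ball of radius $j$ does not increase its error. By Lemma C.1 and Cauchy–Schwarz,
$$|\mathbb E[\hat w^*H_j(U)b]|\ge\frac18-\frac{j+1}{32j}\ge\frac1{16}.$$
Lemma C.2 then gives $2I/p\ge4j-\log(16j)\ge2j$. ∎

### C.3 Proof of Theorem 4.1

Consider the following system in the unknown $\theta\in\mathbb C^{2k}\cong\mathbb R^d$:
$$M=\frac13\begin{pmatrix}A&-I\\ I&\rho B\end{pmatrix},\qquad v=\frac13\begin{pmatrix}0\\ b\end{pmatrix}.$$
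Each party knows one block row, the solution is $(w,Aw)$, and $\|M\|\le2/3$.

If $3M(u_1,u_2)=(h_1,h_2)$, then $u_1=(I+\rho U)^{-1}(h_2+\rho Bh_1)$ and $u_2=Au_1-h_1$. Hence $\|(u_1,u_2)\|\le3j\|(h_1,h_2)\|$, and so $\|M^{-1}\|\le9j\le\sqrt\kappa$. A $\kappa$-solver therefore applies to $M$, with any right-hand side of norm at most one.

Suppose we have a $\kappa$-solver of cost $I$. The parties maintain a public point $\theta$ and a public scale $s$ with $\|v-M\theta\|\le s$, starting from $\theta=0$ and $s=1$. They repeat the following steps.

1. Run the solver on the right-hand side $(v-M\theta)/s$, obtaining $\Delta$.
2. Each party $a$ announces whether $\|v_a-M_a(\theta+s\Delta)\|\le s/4$.
3. If both say yes, replace $(\theta,s)$ by $(\theta+s\Delta,s/2)$.

The invariant is preserved. Each repetition halves $s$ with conditional probability at least $1/2$, so after $N$ repetitions $\mathbb Es^2\le(5/8)^N$. The first block of $\theta$ is within $9js$ of $w$. Thus $N=O(\log j)$ repetitions meet the hypothesis of Corollary C.3, and
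$$N(I+\log2)\ge jp=\Omega(d\sqrt\kappa).$$
This proves the theorem. ∎

## D Simulating a Private Learner

We prove Proposition 4.3. Fix an admissible system $(M,v)$, and let $\theta=M^{-1}v$. Then $\|\theta\|\le\sqrt\kappa\le d$. Set $\eta=1/(100nd)$.

### D.1 Records and Pilot Samples

Public coins assign each index $i\in[n]$ to a uniformly random party. To generate a record, party $a$ draws independent standard Gaussians $h\in\mathbb R^{d/2}$, $\xi\in\mathbb R^d$ and $\zeta\in\mathbb R$, and sets
$$x=\sqrt2M_a^Th+\eta\xi,\qquad u=\sqrt2\langle h,v_a\rangle+\eta\zeta,\qquad y\sim K_u .$$
Let $P_a$ be the law of $(x,y)$.

The covariates are an equal mixture of two centered Gaussians, with $\Sigma=M^TM+\eta^2I$. We have $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|\theta\|_\Sigma\le2$. Moreover,
$$u-\langle x,\theta\rangle=\eta(\zeta-\langle\xi,\theta\rangle).$$
So the $n$ records are within total variation $2nd\eta=0.02$ of a sample from a member of $\mathcal P(d,\kappa)$ with parameter $\theta$. Since $\|M\hat\theta-v\|\le\|\hat\theta-\theta\|_\Sigma$, an exact simulation of the learner solves the system with probability at least $2/3-0.02$.

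For a noisy-sum learner, each party splits its indices into at most $T$ nonempty blocks $\mathcal B_\ell$ of size at most $m=\lceil n/T\rceil\le2n/T$. Public coins pick one uniform index $g_\ell$ from each block, and the party publishes $(x,u,y)$ for those indices. This is its pilot sample.

The vector $(x,u)$ is centered Gaussian with covariance between $\eta^2I$ and $4I$. Its density relative to $\mathcal N(0,4I)$ is therefore at most $(2/\eta)^{d+1}$. The law of $y$ given $u$ is public. The pilot phase thus has cost at most
$$T(d+1)\log(200nd). \tag{D.1}$$

The parties then simulate the learner, whose coins are public. For every message we specify a *reference law* that depends only on the transcript. We will bound each party's expected sum of divergences $\mathrm{KL}(\text{message law}\,\|\,\text{reference law})$.

The learner never sees the pilot sample. Consequently, **the indices $g_\ell$ remain independent and uniform, conditional on all records, queries and simulated answers.** The expectations below use this fact.

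### D.2 Warm-up: Full-Batch Rounds

Abbreviate $q(i)=q_t(i,z_i)$. Each party sends $\sum_iq(i)+\mathcal N(0,I/2)$, summing over its own indices. The two messages add up to $Y_t$.

The reference law is Gaussian with the same covariance and mean $\sum_\ell|\mathcal B_\ell|\,q(g_\ell)$. This mean is an unbiased estimate of the true sum, with independent errors across blocks. The expected divergence is therefore
$$\mathbb E\Big\|\sum_iq(i)-\sum_\ell|\mathcal B_\ell|\,q(g_\ell)\Big\|^2\le m\sum_i\|q(i)\|^2 .$$
Over all full-batch rounds this totals at most $mn\mu^2\le2n^2\mu^2/T$.

### D.3 Subsampled Rounds

Let the round have rate $\gamma$ and norm bound $r$, and put $\alpha=m\gamma$. Let $N_\ell\sim\mathrm{Bin}(|\mathcal B_\ell|,\gamma)$ be the number of sampled indices in block $\ell$.

If $\alpha\le1/\Lambda$, call a block *heavy* when $N_\ell\ge2$. If $\alpha>1/\Lambda$, call it heavy when $N_\ell\ge1$. In both cases
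$$\mathbb E\big[N_\ell^2\,\mathbf 1\{\ell\text{ is heavy}\}\big]\le2\Lambda\alpha^2 .$$
In the first case this follows from $N^2\le2N(N-1)$ for $N\ge2$. In the second it follows from $\mathbb EN_\ell^2\le\alpha+\alpha^2$.

Public coins draw the set of heavy blocks and their counts. The party draws the rest of the batch privately and sends two messages, each with noise $\mathcal N(0,I/4)$. The four messages of the round add up to $Y_t$.

*The first message* is the sum over sampled indices in heavy blocks. Its reference law is Gaussian with the same covariance and mean $\sum_{\ell\text{ heavy}}N_\ell\,q(g_\ell)$. Given the counts, the errors of the blocks are independent, have mean zero and have norm at most $2N_\ell r$. By convexity of KL, the expected divergence is at most $16\Lambda T\alpha^2r^2$.

*The second message* is the sum over sampled indices in the other blocks. If $\alpha>1/\Lambda$, it is pure noise and serves as its own reference. Otherwise each of these blocks independently contributes one uniform index, with probability
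$$\alpha_\ell=\frac{|\mathcal B_\ell|\gamma}{1+(|\mathcal B_\ell|-1)\gamma}\le\alpha,$$
and contributes nothing with the remaining probability. The reference law is the same experiment with $g_\ell$ in place of the uniform index. We rescale the message by $2$ and apply Lemma F.2 with $R=2\bar r$. The expected divergence is at most $4\Lambda T\alpha^2r^2$.

Summing over rounds, and including Section D.2, each party's expected total divergence is at most
$$J=82\Lambda n^2\mu^2/T .$$

### D.4 Local Protocols

Here party $a$ publishes $T$ fresh records as its pilot sample, again at cost (D.1). Let $\hat P_a$ be their empirical distribution.

The party draws each message of one of its users from the conditional law of that message given the transcript, when the user's record has law $P_a$. This simulates the protocol exactly, because the records are independent given the transcript. The reference law is defined in the same way with $\hat P_a$ in place of $P_a$.

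The log-likelihood ratios of user $i$'s messages telescope to $-\log\chi_i$, where
$$\chi_i=\frac{\mathbb E_{z\sim\hat P_a}L_i(z;\tau)}{\mathbb E_{z\sim P_a}L_i(z;\tau)}\in[e^{-\epsilon},e^\epsilon].$$
The pilot sample is independent of the simulated transcript $\tau$. Given $\tau$, the variable $\chi_i$ thus has mean $1$ and variance at most $(e^\epsilon-1)^2/T\le3\epsilon^2/T$. Since $-\log\chi\le(1-\chi)+(1-\chi)^2/\chi$, the party's expected total divergence is at most
$$J=9n\epsilon^2/T .$$

### D.5 Completing the Proof

In either case, apply Lemma F.1 to the phase after the pilot samples, with $K=100(J+1)$. The modified protocol succeeds with probability at least $2/3-0.02-0.04>1/2$.

Given the parties' records, this phase has a density of product form with factors at most $3e^K$. Given the system and the pilot phase, the two parties' remaining records are independent, and each party's law depends only on its own input and that phase. Averaging over the records therefore preserves both the product form and the bound.

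Adding (D.1), we obtain a $\kappa$-solver of cost at most $T(d+1)\log(200nd)+K+\log3$. This proves Proposition 4.3. ∎

## E Excess Risk and Upper Bounds

For each of the three links, let $\bar y\in\{0,1\}$ indicate a positive label. Then $\mathbb E[\bar y\mid x]=\phi(\langle x,\theta\rangle)$, where $\phi$ is the Gaussian distribution function or the sigmoid.

**Lemma E.1.** There is an absolute $c_0>0$ such that $\|\theta'-\theta\|_\Sigma>1/4$ implies
$$\mathbb E\big(\phi(\langle x,\theta'\rangle)-\phi(\langle x,\theta\rangle)\big)^2\ge c_0 .$$

*Proof.* In one of the two mixture components, $\langle x,\theta'-\theta\rangle$ has variance above $1/16$. In both, $\langle x,\theta\rangle$ has variance at most $8$. In the former component, with probability at least $1/2$, we have both $|\langle x,\theta'-\theta\rangle|\ge1/8$ and $|\langle x,\theta\rangle|\le9$. On that event the two values of $\phi$ differ by at least $\frac18\min_{|u|\le10}\phi'(u)$. ∎

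*Proof of Corollary 3.2.* The excess squared loss equals $\|\hat\theta-\theta\|_\Sigma^2$. By Pinsker's inequality, the excess logistic loss is at least twice the expectation in Lemma E.1. This proves parts 1 and 2.

For part 3, suppose the halfspace $(\hat\theta,\hat\theta_0)$ has error at most $\alpha_0$. For $a=1,2$, the angle between $(\Sigma_a^{1/2}\hat\theta,\hat\theta_0)$ and $(\Sigma_a^{1/2}\theta,1)$ is then at most $2\pi\alpha_0$. The second vector has norm at most $3$. For small $\alpha_0$ it follows that $\hat\theta_0>0$ and $\|\hat\theta/\hat\theta_0-\theta\|_{\Sigma_a}\le1/4$ for both $a$. The same bound then holds in $\|\cdot\|_\Sigma$. ∎

*Proof of Proposition 3.4.*

**Part 1.** Use the loss $(\bar y-\phi(\langle x,\theta'\rangle))^2\in[0,1]$, whose excess risk is the expectation in Lemma E.1. Take a Euclidean net of the ball of radius $2d$, with mesh $\sqrt{c_0}/2$. It has $e^{O(d\log d)}$ points, one of which has excess risk at most $c_0/4$.

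Run the exponential mechanism (McSherry and Talwar, 2007) on this net. For $n\ge Cd\log d/\epsilon$, its utility bound and Hoeffding's inequality give excess risk below $c_0$ with probability $2/3$. Now apply Lemma E.1.

**Part 2.** We first precondition, following Kamath et al. (2019). Let $\hat\Sigma$ be the empirical second moment and $L^2=C(d+\log n)$. For $n\ge Cd$, subgaussian concentration (Vershynin, 2018) shows that with probability $0.99$,
$$\Sigma/2\preceq\hat\Sigma\preceq2\Sigma\qquad\text{and}\qquad x_i^T\hat\Sigma^{-1}x_i\le L^2\ \text{ for all }i .$$

Start with $H_0=2I$ and run $S=\lceil\log_2(4d^2)\rceil$ rounds. Round $s$ queries $H_s^{-1/2}xx^TH_s^{-1/2}$, clipped to Frobenius norm $L^2$ and scaled to spend $\mu^2/(2S)$. Let $Z_s$ be the symmetrized noisy average. With high probability its noise has operator norm $O(L^2\sqrt{Sd}/(n\mu))$ in every round. This is at most $1/4$ for a suitable $n=\tilde O(d^{3/2}/\mu)$.

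Set $H_{s+1}=H_s^{1/2}(Z_s+I/4)H_s^{1/2}$. By induction, no clipping occurs and
$$\hat\Sigma\preceq H_{s+1}\preceq\hat\Sigma+H_s/2 .$$
Hence $H=H_S$ satisfies $\Sigma/2\preceq H\preceq5\Sigma$.

Next consider the convex loss $\Psi(\langle x,\theta'\rangle)-\bar y\langle x,\theta'\rangle$, where $\Psi'=\phi$. Since $\phi$ is $1$-Lipschitz, its excess risk is at least half the expectation in Lemma E.1. In the coordinates $H^{1/2}\theta'$, its gradients have norm at most $L$, and the true parameter lies in the ball of radius $5$.

Run $N$ steps of noisy projected gradient descent on that ball, clipping at $L$ and spending the remaining budget. The standard stochastic gradient bound gives the averaged iterate an expected excess empirical risk of
$$O\big(L/\sqrt N+L\sqrt d/(n\mu)\big).$$
The iterates lie in $\{\|\theta'\|_\Sigma\le8\}$. On this set, Rademacher contraction bounds the expected uniform deviation between empirical and population risk by $O(\sqrt{d/n})$. For large $N$ and the stated $n$, all of these terms are below any fixed constant. Markov's inequality and Lemma E.1 finish the proof.

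**Part 3.** We use the $\epsilon'$-locally private randomizer of Duchi et al. (2018), for $\epsilon'\le1$. It maps a vector of norm at most one in $\mathbb R^D$ to an unbiased estimate on a sphere of radius $O(\sqrt D/\epsilon')$. Its density relative to the uniform law on that sphere is bounded by a constant, so it is $O(1/\epsilon')$-subgaussian.

Run the preconditioning phase on half of the users, with $\epsilon'=\epsilon/S$. The noise in $Z_s$ now has operator norm $O(L^2S\sqrt d/(\epsilon\sqrt n))$. This is at most $1/4$ for a suitable $n=\tilde O(d^3/\epsilon^2)$.

Then use each remaining user for one randomized stochastic gradient step. Clipping at $L$ introduces bias $O(1/n)$, so the expected excess population risk is $O(L\sqrt d/(\epsilon\sqrt n))$. We conclude as in part 2. ∎

## F Technical Lemmas

### F.1 From Expected Divergence to Cost

**Lemma F.1.** Consider a protocol with a bounded number of messages, each drawn from a law determined by the sender's input and the transcript. Suppose each message has a reference law that depends only on the transcript and dominates the law of the message. For every $K>0$ there is a modified protocol of cost at most $K+\log3$ with the following property.

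Under any input distribution for which each party's expected total divergence from the reference laws is at most $J$, the two protocols can be coupled to agree except with probability $4(J+1)/K$.

*Proof.* Fix a party. Let $\ell_t$ be the sum of the log-likelihood ratios of its first $t$ messages against their reference laws. In the original protocol, $\ell_t$ is a submartingale. Its final value $\ell$ satisfies $\mathbb E\ell\le J$ and $\mathbb Ee^{-\ell}\le1$, so $\mathbb E\max(\ell,0)\le J+1$. Doob's inequality gives
$$\Pr[\max\nolimits_t\ell_t>K]\le(J+1)/K .$$

Let $\pi_t$ be the conditional probability, given the party's input and the transcript, that its $t$-th message makes $\ell_t>K$. The modified party behaves as follows. If $\sum_{s<t}\pi_s>1$, it *stops*. Otherwise it draws the original message, sends it if $\ell_t\le K$, and stops if not. Once stopped, it draws the current message and all later ones from their reference laws.

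In the original protocol, sum $\pi_t$ up to the first crossing of $K$, or to the end if there is none. The expectation of this sum equals the probability of a crossing. By Markov's inequality, stopping of either kind therefore has probability at most $(J+1)/K$ along the original run. A union bound over both parties gives the coupling.

Let $Q$ draw every message from its reference law. The party's factor in the density relative to $Q$ is a sum over its possible stopping histories. Stopping by a crossing at message $t$ contributes at most $e^K\pi_t$. This is possible only while $\sum_{s<t}\pi_s\le1$, so these terms total at most $2e^K$. The single history without a crossing contributes at most $e^K$. ∎

### F.2 Predicting a Small Batch

**Lemma F.2.** Let $\mathcal B_1,\dots,\mathcal B_T$ be disjoint nonempty finite sets, with $T\le d$. Let $\|q(i)\|\le r\le R$ on their union, where $R\ge1$. Put
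$$\Lambda=4\exp\big(32R^2+4R\sqrt{\log d}\big),$$
and let $0<\alpha_\ell\le\alpha\le1/\Lambda$. For $g\in\prod_\ell\mathcal B_\ell$, let $f_g$ be the density of
$$\sum_\ell s_\ell\,q(g_\ell)+\mathcal N(0,I),\qquad s_\ell\sim\mathrm{Bernoulli}(\alpha_\ell)\text{ independently}.$$
Let $g$ be uniform and $f=\mathbb E_gf_g$. Then $\mathbb E_g\mathrm{KL}(f\,\|\,f_g)\le\Lambda T\alpha^2r^2$.

*Proof.* We can write a sample from $f$ as $Y=\sum_\ell q(\omega_\ell)+N$. Here $N$ is standard Gaussian with density $\varphi$, and the $\omega_\ell$ are independent. With probability $\alpha_\ell$, the variable $\omega_\ell$ is uniform on $\mathcal B_\ell$. Otherwise it is a symbol $\bot$ with $q(\bot)=0$.

For $i\in\mathcal B_\ell$, define
$$\lambda_\ell(i)=\frac{f(Y\mid\omega_{<\ell},\,\omega_\ell=i)}{f(Y\mid\omega_{<\ell})},\qquad a_\ell(i)=\alpha_\ell\lambda_\ell(i),\qquad\tilde a_\ell(i)=\min(a_\ell(i),1).$$
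Bayes' rule gives $\Pr[\omega_\ell=i\mid Y,\omega_{<\ell}]=a_\ell(i)/|\mathcal B_\ell|$.

For $p\ge2$, the quantity $\mathbb E|\lambda_\ell(i)-1|^p$ is an $f$-divergence. By convexity and data processing, it is at most the same divergence between two unit-covariance Gaussians whose means are $2r$ apart. Gaussian hypercontractivity then gives
$$\mathbb E|\lambda_\ell(i)-1|^p\le\big(e^{4(p-1)r^2}-1\big)^{p/2}. \tag{F.1}$$

*A coupling.* Draw $Y\sim f$ and $g$ independently. For $\ell=1,\dots,T$ in order, draw $s_\ell\sim\mathrm{Bernoulli}(\tilde a_\ell(g_\ell))$. If $s_\ell=1$, set $\omega_\ell=g_\ell$. Otherwise draw $\omega_\ell$ in proportion to the remaining posterior mass. That mass is $(a_\ell(i)-1)_+/|\mathcal B_\ell|$ at $i$, and the full posterior probability at $\bot$.

Since $g_\ell$ is independent of $(Y,\omega_{<\ell})$, the pair $(Y,\omega)$ has its original joint law. In particular, $N=Y-\sum_\ell q(\omega_\ell)$ is standard Gaussian and independent of $\omega$. Let $O_\ell$ be the event $\{s_\ell=0,\ \omega_\ell\ne\bot\}$. Then
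$$Y-\sum_\ell s_\ell\,q(g_\ell)=N+\Delta,\qquad\Delta=\sum_\ell\mathbf 1_{O_\ell}\,q(\omega_\ell).$$

*The events $O_\ell$ are rare.* Take $p=8+\sqrt{\log d}/R$, so that $\Lambda=4e^{4pR^2}$. If $a_\ell>1$, then $\lambda_\ell>2$, and so $a_\ell\le2\alpha(\lambda_\ell-1)$. By (F.1),
$$\Pr[O_\ell]=\mathbb E(a_\ell(g_\ell)-1)_+\le\big(4\alpha^2(e^{4pr^2}-1)\big)^{p/2}\le(\alpha r^2/R^2)^{p/2}\le r^2\alpha^4/T .$$
We used $e^{4pr^2}-1\le(r/R)^2e^{4pR^2}$ and $\alpha^{p/2-4}\le d^{-2}$. By Cauchy–Schwarz,
$$\mathbb E\langle N,\Delta\rangle\le T\alpha^2r^2,\qquad\mathbb E\|\Delta\|^2\le T\alpha^4r^4. \tag{F.2}$$

*Comparing the densities.* Let $h_v(u)=u\log(u/v)-u+v$. This function is nonnegative, is increasing for $u\ge v$, and is at most $(u-v)^2/v$. The chain rule for the mutual information between $\omega$ and $Y$ gives
$$\mathbb E\log f(Y)=\mathbb E\log\varphi(N)-I(\omega;Y)\le\mathbb E\log\varphi(N)-\sum_\ell\mathbb E\,h_{\alpha_\ell}(a_\ell(g_\ell)).$$

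For a lower bound on $\log f_g(Y)$, apply the Gibbs variational inequality with the conditional law of $s$ given $(Y,g)$. The chain rule and convexity of KL give
$$\mathbb E\log f_g(Y)\ge\mathbb E\log\varphi(N+\Delta)-\sum_\ell\mathbb E\big[h_{\alpha_\ell}(\tilde a_\ell(g_\ell))+h_{1-\alpha_\ell}(1-\tilde a_\ell(g_\ell))\big].$$

We have $h_{\alpha_\ell}(\tilde a_\ell)\le h_{\alpha_\ell}(a_\ell)$ and $h_{1-\alpha_\ell}(1-\tilde a_\ell)\le2\alpha^2(\lambda_\ell-1)^2$. Subtract the two displays, and use (F.2) together with (F.1) for $p=2$:
$$\mathbb E_g\mathrm{KL}(f\|f_g)\le T\alpha^2\Big(r^2+\frac{r^4}2+2(e^{4r^2}-1)\Big)\le3T\alpha^2(e^{4r^2}-1)\le\Lambda T\alpha^2r^2 .$$
This proves the lemma. ∎
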